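\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cc}{\C_{\rm c}}
\newcommand{\hc}{h_{\rm c}}
\newcommand{\hl}{h_{\rm lse}}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\Keinf}{\mathcal{K}_\infty^{\rm e}}

\title{\LARGE \bf Exact Composition of Control Barrier Functions\\ for Boolean Safety Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boolean combinations of state constraints are often enforced through a log-sum-exp function, which only approximates the safe set and need not be a control barrier function (CBF). We give a closed-form composition whose error vanishes on the boundary. It yields one continuously differentiable function that describes the set exactly and is a CBF whenever the individual barrier inequalities are jointly feasible. For compact sets with regular, transversal constraints and compact convex input sets, a condition on the boundary alone suffices. If the specification is read-once, or at most three constraints meet at a boundary point, this condition is also necessary for arbitrarily accurate locally Lipschitz controllers to exist. Under its strict form and with unconstrained inputs, rounding the corners gives an explicit $L$-Lipschitz safety filter that loses volume $O(L^{-2})$. This rate is optimal in general for single-constraint filters, whereas log-sum-exp can lose volume of order $L^{-1}$.
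\end{abstract}

\section{INTRODUCTION}

A safety requirement is seldom a single inequality. A vehicle may pass an obstacle on either side, and a robot team may need only some of its members at a post. Control barrier functions (CBFs)~\cite{ames} turn one differentiable inequality into an explicit safe controller. It is therefore natural to ask whether one CBF can carry an entire logical specification.

Earlier answers fall mainly into two groups. The first keeps the specified set and works with several inequalities. Nonsmooth min--max barriers were introduced in~\cite{glotfelter}, and~\cite{ong} enforced nested $p$-choose-$r$ logic with one inequality per constraint, assuming joint feasibility. The second group smooths the specification. Building on~\cite{lindemann}, Molnar and Ames~\cite[Thm.~5]{molnar} approximated arbitrary AND/OR compositions within $O(1/\kappa)$ by nested log-sum-exp functions with parameter $\kappa$. They proved the CBF property only for a single union. For an intersection, \cite{alan} later established it for large $\kappa$ under a strict margin, and~\cite{liu} verified it computationally. Counting tasks were smoothed in~\cite{mitsos}. Apart from these groups, exact differentiable descriptions of Boolean sets are classical as R-functions~\cite{shapiro} and have reappeared in temporal logic~\cite{uzun}, while~\cite{wang} composed barriers by sums and products inside the safe set. Exactness by itself is thus not new. The question is whether it can be combined with a guarantee of the CBF property and with a well-behaved controller.

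In this letter, we replace the error bound of~\cite{molnar} by one that vanishes on the boundary, and we prove that the resulting function is a CBF under the compatibility condition of either~\cite{molnar} or~\cite{ong}. No margin or large $\kappa$ is needed. For compact transversal problems with bounded convex inputs we prove a converse, under a topological hypothesis that covers all read-once specifications and all specifications in dimension $n\le3$. There, if any method gives arbitrarily accurate locally Lipschitz controllers, then our function is a CBF with zero set error. For strictly compatible problems we also find the optimal worst-case rate at which a Lipschitz single-constraint filter recovers the volume of the safe set. The construction borrows reliability polynomials from~\cite{moore} and the shrinking scales of the regularized distance~\cite{stein}. The converse follows Wa\.zewski's retract method~\cite{wazewski} and uses the simplicial complexes of~\cite{kahn}. Other topological obstructions to safety appear in~\cite{kvalheim}.

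Section~\ref{sec:CBF} sets up the problem, Section~\ref{sec:exact} presents the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{CONTROL BARRIER FUNCTIONS}
\label{sec:CBF}

Let $f$ and $g$ be locally Lipschitz, let $\U\subseteq\R^m$ be nonempty, and consider:
\begin{equation}
\dot x=f(x)+g(x)u,\quad x\in\R^n,\ u\in\U.
\end{equation}
For a differentiable function $B$ we write $\dot B(x,u)=L_fB(x)+L_gB(x)u$. The class $\Keinf$ consists of the increasing homeomorphisms of $\R$ that fix zero.

\begin{definition}[cf.~\cite{ames}]
A $C^1$ function $B$ is a \emph{CBF on $D\subseteq\R^n$} if, for some $\alpha\in\Keinf$, each $x\in D$ admits $u\in\U$ with $\dot B(x,u)\ge-\alpha(B(x))$.
\end{definition}

For $\U=\R^m$, the input that satisfies this inequality and is closest to a desired input $\kd(x)$ is given by the \emph{safety filter}:
\begin{equation}
\begin{split}
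k&=\kd+\max\{0,\eta\}\,L_gB^\top/\|L_gB\|^2,\\
\eta&=-L_fB-L_gB\,\kd-\alpha(B),
\end{split}
\label{eq:filter}
\end{equation}
with $k=\kd$ where $L_gB=0$. We take $\kd$ to be locally Lipschitz.

\subsection{Motivation: Limits of Log-Sum-Exp}

Let $h_1,\dots,h_N$ be $C^1$ constraint functions, with any negations absorbed into their signs, and put $z(x)=(h_1(x),\dots,h_N(x))$. A \emph{specification} is a finite acyclic network of gates, each returning the $r$-th largest of its inputs for some $r$. This includes $\max$ (OR), $\min$ (AND) and the gates of~\cite{ong}. It is \emph{read-once} if no constraint or gate output is used twice. Its output $P:\R^N\to\R$ defines:
\begin{equation*}
\hc(x)=P(z(x)),\quad \Cc=\{\hc\ge0\},\quad \Omega=\{\hc>0\}.
\end{equation*}
By induction over the gates, $P$ is nondecreasing, is $1$-Lipschitz in the maximum norm, and always equals one of its arguments. Moreover, for any nondecreasing scalar map $\theta$ applied entrywise:
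\begin{equation}
P(\theta(z))=\theta(P(z)).
\label{eq:commute}
\end{equation}

For AND/OR networks, \cite{molnar} replaces each gate by $\pm\frac1\kappa\ln\sum_j{\rm e}^{\pm\kappa z_j}$ and subtracts a buffer $b/\kappa$ from the output. By~\cite[Thm.~5]{molnar}, the result $\hl$ satisfies:
\begin{equation}
-\frac{b_\cap+b}{\kappa}\le\hl-\hc\le\frac{b_\cup-b}{\kappa},
\label{eq:old}
\end{equation}
where $b_\cap$ and $b_\cup$ add up the logarithms of the largest fan-ins over the AND and OR levels, respectively. The compatibility condition of~\cite[Thm.~2]{molnar} is equivalent to the solvability in $u$ of:
\begin{equation}
\dot h_i(x,u)\ge-\alpha_i(h_i(x)),\quad i=1,\dots,N,
\label{eq:compat}
\end{equation}
with $\alpha_i\in\Keinf$. This does not make the inner approximation a CBF.

\begin{example}\label{ex:fail}
Take $\dot x_1=-x_1+u$, $\dot x_2=-x_2-u$ and $\hc=\min\{x_1,x_2\}$. Then~\eqref{eq:compat} holds with $u=0$ and $\alpha_i(r)=r$. The set $\{\hl\ge0\}$ lies in $\Cc$ only if $b\ge0$, and then $x_1+x_2\ge(2\ln2)/\kappa$ on it. Every input gives $x_1+x_2\to0$. Hence no choice of $\kappa$ and $b$ produces an inner approximation that can be kept invariant.
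\end{example}

\section{EXACT SAFETY SPECIFICATIONS}
\label{sec:exact}

We smooth $\hc$ on a scale that shrinks toward the boundary. Throughout, $\kappa\ge2$ and $e(s)=\min\{1,|s|\}/\kappa$.

\subsection{A Single Function with the Specified Safe Set}

The \emph{reliability polynomial} of $P$ is the expectation $R(p)=\mathbb E[P(X)]$, where the $X_i\in\{0,1\}$ are independent with means $p_i$. The \emph{gatewise polynomial} instead replaces each gate by its own reliability polynomial, which is $\prod_jp_j$ for AND and $1-\prod_j(1-p_j)$ for OR. By independence, the two agree for read-once specifications. Let $R$ be either one.

With $q=\sqrt{1+1/\kappa}$, place knots at:
\begin{equation*}
\pm q^{-j}\quad\text{and}\quad\pm\big(1+j(q-1)\big),\qquad j=0,1,2,\dots
\end{equation*}
For a knot $\tau$, let $I_\tau$ be the open interval between its two neighbors. Let $\omega_\tau$ be the piecewise linear hat function that is $1$ at $\tau$ and $0$ outside $I_\tau$. Its integral is $a_\tau=|I_\tau|/2$, and $\sigma_\tau(s)=a_\tau^{-1}\int_{-\infty}^s\omega_\tau$ is a piecewise quadratic step from $0$ to $1$. We define $h(x)=\Phi(z(x))$ by:
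\begin{equation}
\Phi(z)=P(z)+\!\!\sum_{\tau:\,P(z)\in I_\tau}\!\! a_\tau\big[R(\sigma_\tau(z))-\sigma_\tau(P(z))\big].
\label{eq:Phi}
\end{equation}
The sum has at most two terms. The constraints that matter at $x$ are those in the window:
\begin{equation*}
W(x)=\{i:\ |h_i(x)-\hc(x)|\le e(\hc(x))\}.
\end{equation*}

\begin{theorem}\label{theo:exact}
For every specification and every $\kappa\ge2$:
\begin{equation}
|h(x)-\hc(x)|\le\frac{\min\{1,|\hc(x)|\}}{\kappa}\quad\forall x\in\R^n.
\label{eq:error}
\end{equation}
Thus $h$ has the sign of $\hc$. It is $C^1$ where $\hc\neq0$, with:
\begin{equation}
\nabla h=\!\sum_{i\in W(x)}\!\lambda_i\nabla h_i,\quad \lambda_i\ge0,\quad \underline c\le\sum_i\lambda_i\le\overline c,
\label{eq:grad}
\end{equation}
where $\underline c,\overline c>0$ depend only on $R$. The function:
\begin{equation*}
\bar h=h^3/(h^2+\kappa^{-2})
\end{equation*}
is $C^1$ on all of $\R^n$ and satisfies $\{\bar h\ge0\}=\Cc$ and $|\bar h-\hc|\le3/(2\kappa)$. If $R$ is the reliability polynomial, then $h=\hc$ wherever $W(x)$ has one element.
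\end{theorem}

\begin{remark}
The gain of~\eqref{eq:error} over~\eqref{eq:old} is the factor $|\hc|$, which removes the buffer and the limit $\kappa\to\infty$. The constants alone are not comparable, since $\kappa$ can be rescaled. Section~\ref{sec:Lip} compares the two methods at equal controller gain.
\end{remark}

\begin{remark}
With the gatewise polynomial, \eqref{eq:Phi} takes three passes through the network. The reliability polynomial of a specification that is not read-once takes up to $2^{|W(x)|}$ Boolean evaluations per term. Under Assumption~\ref{as:reg} below, $|W(x)|\le n$ near the boundary.
\end{remark}

\subsection{The CBF Property}

By~\eqref{eq:grad}, the constraints outside the window impose no condition on the input.

\begin{theorem}\label{theo:valid}
Let $\alpha\in\Keinf$, and suppose that each $x\in D$ with $\hc(x)\ne0$ admits $u\in\U$ with:
\begin{equation}
\dot h_i(x,u)\ge-\alpha(\hc(x))\quad\forall i\in W(x).
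\label{eq:window}
\end{equation}
Every such $u$ satisfies $\dot h\ge-\tilde\alpha(h)$, where $\tilde\alpha(r)=\overline c\,\alpha(2r)$ for $r\ge0$ and $\tilde\alpha(r)=\underline c\,\alpha(r/2)$ for $r<0$. Moreover, $\bar h$ is a CBF on $D$. The hypothesis holds for all $\kappa\ge2$ if, on $D$, either~\eqref{eq:compat} or the inequalities of~\cite{ong},
\begin{equation}
\dot h_i\ge-\alpha_0(\hc+|h_i-\hc|)\quad\forall i,
\label{eq:ong}
\end{equation}
with $\alpha_0\in\Keinf$, are solvable in $\U$.
\end{theorem}

In particular, $\bar h$ is a CBF on $\R^2$ in Example~\ref{ex:fail}.

\begin{remark}
The gradient of $\bar h$ vanishes on the boundary, so it is better to filter with $h$. Suppose $\U=\R^m$, $D\supseteq\Omega$, and $\alpha$ and $\nabla h_i$ are locally Lipschitz. Use $h$ and $2\tilde\alpha$ in~\eqref{eq:filter}. Then $\eta<0$ wherever $L_gh=0$ in $\Omega$, so the filter is locally Lipschitz on $\Omega$. By the comparison lemma, no solution from $\Omega$ reaches the boundary in finite time.
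\end{remark}

\subsection{A Necessary and Sufficient Condition}

From here on, $R$ is the reliability polynomial. We write $\partial\Cc=\{\hc=0\}$ and $Z(x)=\{i:h_i(x)=0\}$.

\begin{assumption}\label{as:reg}
The set $\Cc$ is compact and each $\nabla h_i$ is locally Lipschitz. At every $x\in\partial\Cc$, the gradients $\nabla h_i(x)$, $i\in Z(x)$, are linearly independent.
\end{assumption}

Fix $x\in\partial\Cc$. A set $S\subseteq Z(x)$ is \emph{tolerated} if the specification is true when the false constraints are exactly those in $S$ and those with $h_i(x)<0$. Subsets of tolerated sets are tolerated. The empty set is tolerated, and $Z(x)$ is not. An index $i\in Z(x)$ is \emph{essential} if adding it to some tolerated set gives a set that is not tolerated. Let $E(x)$ be the set of essential indices, so that $S$ is tolerated if and only if $S\cap E(x)$ is. The \emph{corner complex} $\Sigma(x)$ is the space of probability vectors on $E(x)$ with tolerated support. The empty space counts as not contractible.

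\begin{theorem}\label{theo:iff}
Let Assumption~\ref{as:reg} hold, let $\U$ be compact and convex, and consider the following statements.
\begin{enumerate}
\item[(i)] Each $x\in\partial\Cc$ admits $u\in\U$ with:
\begin{equation}
\dot h_i(x,u)\ge0\quad\forall i\in E(x).
\label{eq:boundary}
\end{equation}
\item[(ii)] For all $\kappa\ge2$, $\bar h$ is a CBF on $\Cc$ with one linear $\alpha$.
\item[(iii)] Some $C^1$ function with the sign of $\hc$ is a CBF on $\Cc$ with a linear $\alpha$.
\item[(iv)] For each $\varepsilon>0$, some locally Lipschitz $\U$-valued controller on an open domain keeps all solutions from $\{\hc\ge\varepsilon\}$ in that domain and in $\{\hc\ge-\varepsilon\}$ for all $t\ge0$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Conversely, (iv) makes~\eqref{eq:boundary} solvable in $\U$ wherever $\Sigma(x)$ is not contractible. All four statements are equivalent if the specification is read-once, or if $|E(x)|\le3$ on $\partial\Cc$, which always holds for $n\le3$.
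\end{theorem}

By~\eqref{eq:old}, statement (iv) holds if locally Lipschitz $\U$-valued controllers keep $\{\hl\ge0\}$ invariant for a fixed $b$ and arbitrarily large $\kappa$. In the cases of equivalence, $\bar h$ is therefore a CBF whenever log-sum-exp, or any other approximation, succeeds in this sense. The implication (iv)$\Rightarrow$(i) can fail once four constraints meet.

\begin{example}\label{ex:path}
In $\R^4$, let $h_i=x_i$ for $i\le4$ and $h_5=100-\|x\|^2$. Require constraint 5 together with one of the pairs $\{1,2\}$, $\{2,3\}$, $\{3,4\}$. Take:
\begin{equation*}
\dot x=-x+(u-1,\,0,\,0,\,-u-1),\quad |u|\le1.
\end{equation*}
At the origin, constraints 1--4 are essential and $\dot h_1+\dot h_4=-2$, so (i) fails. With $s^+=\max\{s,0\}$, the controller $u=(x_2^+-x_3^+)/(x_2^++x_3^+)$ is locally Lipschitz on $\Omega$. The signs of $x_2$ and $x_3$ never change, and $h_5$ stays positive. If $x_2>0\ge x_3$, then $\dot x_1=-x_1$. If $x_3>0\ge x_2$, then $\dot x_4=-x_4$. Thus $\Omega$ is invariant and (iv) holds. Here $\Sigma(0)$ is the contractible path $3$--$4$--$1$--$2$.
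\end{example}

\subsection{Lipschitz Safety Filters with Optimal Loss}
\label{sec:Lip}

The gain of the exact filter can grow without bound near a corner. To limit it, we apply a buffer at the corners only. Fix $\kappa\ge2$ and a smooth $\zeta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $\mu,\delta>0$, let:
\begin{equation*}
h_\delta=h-\mu\delta\sum_{i<l}\zeta(h_i/\delta)\,\zeta(h_l/\delta),\quad \C_\delta=\{h_\delta\ge0\}\subseteq\Cc.
\end{equation*}

\begin{theorem}\label{theo:upper}
Let Assumption~\ref{as:reg} hold, let $\U=\R^m$, and let~\eqref{eq:boundary} be solvable with strict inequalities at each $x\in\partial\Cc$. There exist $\mu,\gamma,C>0$ such that the following holds for all small $\delta$. The function $h_\delta$ is $C^1$ near $\C_\delta$. Its filter~\eqref{eq:filter} with $\alpha(r)=\gamma r$ is $(C/\delta)$-Lipschitz on $\C_\delta$ and keeps $\C_\delta$ invariant. Furthermore:
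\begin{equation*}
\operatorname{vol}(\Cc\setminus\C_\delta)\le C\delta^2.
\end{equation*}
\end{theorem}

Gain $L$ thus costs volume $O(L^{-2})$. No choice of barrier improves this order in general.

\begin{theorem}\label{theo:lower}
Let $\dot x=u\in\R^n$. Suppose that $\Cc=\{h_1\ge0,h_2\ge0\}$ near a point $x_0$ where $h_1=h_2=0$ and $\nabla h_1,\nabla h_2$ are linearly independent. Let $\kd$ be constant with $\nabla h_i(x_0)\kd<0$ for $i=1,2$. There is $c>0$ with the following property. Let $B$ be continuous, and $C^1$ near $\C=\{B\ge0\}\subseteq\Cc$. If, for some $\alpha\in\Keinf$ and $L\ge1$, the filter~\eqref{eq:filter} is $L$-Lipschitz on $\C$ and keeps $\C$ invariant, then:
\begin{equation*}
\operatorname{dist}(x_0,\C)\ge c/L,\qquad \operatorname{vol}(\Cc\setminus\C)\ge c/L^2.
\end{equation*}
\end{theorem}

\begin{example}
Let $\dot x=u\in\R^2$, $\kd=(-1,-1)$, and consider the L-shaped room:
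\begin{equation*}
\hc=\min\{x_1,x_2,2\!-\!x_1,2\!-\!x_2,\max\{1\!-\!x_1,1\!-\!x_2\}\}.
\end{equation*}
Theorems~\ref{theo:upper} and~\ref{theo:lower} apply, so the least lost area has order $L^{-2}$. Now suppose $\kappa\ge4$ and $\{\hl\ge0\}\subseteq\Cc$. Then $\hl(1,1)\le0$, which forces $b\ge-\ln(\frac12+4{\rm e}^{-\kappa})>\frac12$. Since $\hl\le x_1-b/\kappa$, an area of at least $2\min\{b/\kappa,1\}$ is lost. If $b/\kappa\le\frac1{10}$, then~\eqref{eq:old} with $b_\cap=\ln5$ puts the point $(5b/\kappa,5b/\kappa)$ in $\{\hl\ge0\}$. Theorem~\ref{theo:lower} then gives $b/\kappa\ge c/(8L)$. Hence every such log-sum-exp filter that is safe and $L$-Lipschitz loses area of order at least $L^{-1}$.
\end{example}

\section{CONCLUSION}
\label{sec:concl}

One explicit function describes a Boolean safe set exactly and is a CBF under the usual compatibility conditions. For compact transversal problems with compact convex inputs and no contractible corner complex, its validity is equivalent to a condition on the boundary. Under strict compatibility, rounding its corners improves the lost volume from order $L^{-1}$ to the optimal order $L^{-2}$. Our converse does not cover contractible corners, and Example~\ref{ex:path} shows that they require a different condition.

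\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{theo:exact}]
We begin with the knots. For $0<\tau\le1$, the interval $I_\tau=(\tau/q,\tau q)$ has length $\tau/(q\kappa)$, and the smaller of its two gaps is $(q-1)\tau/q$. For $\tau>1$, both gaps equal $q-1=1/(\kappa(q+1))$. Since $q^2\le3/2$, every $s$ in the closure of $I_\tau$ satisfies:
\begin{equation}
|I_\tau|\le e(s),\quad\text{and both gaps are at least } e(s)/4.
\label{eq:gaps}
\end{equation}
Negative knots are symmetric.

Both choices of $R$ are nondecreasing on $[0,1]^N$ and agree with $P$ on $\{0,1\}^N$. Rounding $p$ up or down and using~\eqref{eq:commute} shows that $R(p)=P(p)$ whenever $P(p)\in\{0,1\}$. We also have:
\begin{equation}
0<P(p)<1\ \Longrightarrow\ \sum_ip_i(1-p_i)\,\partial_iR(p)>0.
\label{eq:pivot}
\end{equation}
Indeed, call a number in $(0,1)$ fractional. Rounding the fractional entries up gives $P=1$, and rounding them down gives $P=0$. So the reliability polynomial is fractional at $p$, and some fractional entry decides the outcome with positive probability. That probability is $\partial_iR(p)$. For the gatewise polynomial, apply this fact gate by gate. A gate's value is then $0$, $1$ or fractional exactly when its value under $P$ is. Hence a path of fractional values with positive partial derivatives leads from the output to an input. All terms in the chain rule are nonnegative, so~\eqref{eq:pivot} follows.

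Each of the at most two terms in~\eqref{eq:Phi} has size at most $a_\tau\le e(P(z))/2$, which proves~\eqref{eq:error}.

The bracket in~\eqref{eq:Phi} vanishes when $P(z)\notin I_\tau$, because then $P(\sigma_\tau(z))=\sigma_\tau(P(z))\in\{0,1\}$. The hats sum to one away from zero. Therefore $\sum_{\tau>0}a_\tau\sigma_\tau(s)=s$ for $s>0$, and $\sum_{\tau<0}a_\tau(\sigma_\tau(s)-1)=s$ for $s<0$. This gives:
\begin{equation*}
\Phi(z)=\begin{cases}
\sum_{\tau>0}a_\tau R(\sigma_\tau(z)),&P(z)>0,\\
\sum_{\tau<0}a_\tau\big(R(\sigma_\tau(z))-1\big),&P(z)<0.
\end{cases}
\end{equation*}
Locally, all but at most three terms are constant, so $\Phi$ is $C^1$ on $\{P\ne0\}$. A term with $P(z)\notin I_\tau$ is at an extremum and has zero gradient. Hence:
\begin{equation}
\lambda_i:=\partial_i\Phi(z)=\sum_{\tau:\,P(z)\in I_\tau}\omega_\tau(z_i)\,\partial_iR(\sigma_\tau(z)).
\label{eq:lambda}
\end{equation}
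These weights are nonnegative and bounded in terms of $R$. By~\eqref{eq:gaps}, they vanish for $i\notin W(x)$. Also by~\eqref{eq:gaps}, the local Lipschitz constant of $\nabla\Phi$ is $O(1/e(P(z)))$.

For the lower bound, choose $\tau$ with $\omega_\tau(P(z))\ge\frac12$ and set $p=\sigma_\tau(z)$. To the left of $\tau$ we have $\sigma_\tau=\vartheta\omega_\tau^2$, and to the right $1-\sigma_\tau=(1-\vartheta)\omega_\tau^2$. Here $\vartheta\in[\frac14,\frac34]$ is the relative length of the left gap. Thus $\omega_\tau\ge\sigma_\tau(1-\sigma_\tau)$ everywhere, and $\frac1{16}\le P(p)\le\frac{15}{16}$. The sum in~\eqref{eq:pivot} has a positive minimum $\underline c$ over this compact set of $p$. Then~\eqref{eq:lambda} gives $\sum_i\lambda_i\ge\underline c$.

Write $\bar h=\beta(h)$ with $\beta(r)=r^3/(r^2+\kappa^{-2})$. This map preserves signs, and $|\beta(r)-r|\le1/(2\kappa)$. At a zero $x_0$ of $\hc$ we have $\bar h(x)=O(\|x-x_0\|^3)$, so $\nabla\bar h(x_0)=0$. Moreover, $\beta'(h)\nabla h\to0$ as $x\to x_0$ by~\eqref{eq:grad}. Hence $\bar h$ is $C^1$.

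Finally, let $W(x)=\{i\}$. In each term of~\eqref{eq:Phi}, only the $i$-th entry of $\sigma_\tau(z)$ is fractional. The reliability polynomial is affine in that entry, with end values $0$ and $1$. It therefore equals $\sigma_\tau(z_i)=\sigma_\tau(P(z))$, and the term vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:valid}]
By~\eqref{eq:grad} and~\eqref{eq:window}, $\dot h\ge-\alpha(\hc)\sum_i\lambda_i$. By~\eqref{eq:error}, $\hc\le2h$ if $\hc>0$, and $\hc\le h/2$ if $\hc<0$. This gives $\dot h\ge-\tilde\alpha(h)$.

The function $\psi(r)=r^2/(r^2+\kappa^{-2})$ increases with $|r|$, and $\psi\le\beta'\le3\psi$. Put $\hat\alpha=3\psi\tilde\alpha$ on $[0,\infty)$ and $\hat\alpha=\psi\tilde\alpha$ on $(-\infty,0)$. Then $\hat\alpha\circ\beta^{-1}\in\Keinf$ and:
\begin{equation*}
\dot{\bar h}=\beta'(h)\,\dot h\ge-\hat\alpha\big(\beta^{-1}(\bar h)\big).
\end{equation*}
Where $\hc=0$, both $\dot{\bar h}$ and the right-hand side are zero. So $\bar h$ is a CBF on $D$.

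For $i\in W(x)$, both $h_i$ and $\hc+|h_i-\hc|$ are at most $\hc+|\hc|/2$. Thus~\eqref{eq:compat} implies~\eqref{eq:window} with $\alpha(r)=\max_i\alpha_i(r+|r|/2)$, and~\eqref{eq:ong} implies it with $\alpha(r)=\alpha_0(r+|r|/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:iff}]
We first record two facts. By Assumption~\ref{as:reg}, at each $x_0\in\partial\Cc$ the functions $h_i$, $i\in Z(x_0)$, can be completed to bi-Lipschitz $C^1$ coordinates. These map a bounded neighborhood $\N$ of $x_0$ onto an open cube centered at zero. Shrink $\N$ so that, for some $s_0>0$, we have $|\hc|<s_0$ and $|h_l|>2s_0$ on $\N$ for all $l\notin Z(x_0)$. We call $\N$ a \emph{chart}. For $x\in\N$ and $|s|\le s_0$, \eqref{eq:commute} gives:
\begin{equation}
\hc(x)\ge s\iff\{i\in E(x_0):h_i(x)<s\}\text{ is tolerated}.
\label{eq:local}
\end{equation}

Second, let $\hc(x)\ne0$ and $y\in\partial\Cc$. Suppose that for each $l\notin Z(y)$, $h_l(x)$ has the sign of $h_l(y)$ and $|h_l(x)|>2|\hc(x)|$. Then:
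\begin{equation}
\lambda_i(x)=0\quad\forall i\notin E(y).
\label{eq:support}
\end{equation}
Indeed, in~\eqref{eq:lambda} each $l\notin Z(y)$ has $\omega_\tau(z_l)=0$, and $\sigma_\tau(z_l)$ is $1$ or $0$ according to the sign of $h_l(y)$. With these entries fixed, $R$ is the reliability polynomial of a Boolean function that depends only on the entries in $E(y)$.

\emph{(i)$\Rightarrow$(ii).} Let $x\in\Omega$ lie in a chart. Obtain $y$ by setting to zero each coordinate $h_i$ with $|h_i(x)|\le2\hc(x)$. Then $\|x-y\|=O(\hc(x))$. Let $\theta(s)$ be the sign of $s$ if $|s|>2\hc(x)$, and zero otherwise. The sign vector of $z(y)$ is $\theta(z(x))$, so~\eqref{eq:commute} gives $\hc(y)=0$, and~\eqref{eq:support} applies. Take $u$ from~\eqref{eq:boundary} at $y$. The maps $\dot h_i(\cdot,u)$ are Lipschitz on the chart, uniformly in $u\in\U$. Hence $\dot h_i(x,u)\ge-C\hc(x)$ for $i\in E(y)$, with $C$ depending only on the chart. It follows that $\dot h(x,u)\ge-2C\overline c\,h(x)$.

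Finitely many charts cover $\partial\Cc$. On the rest of $\Cc$, $h$ is bounded away from zero and $\dot h$ is bounded. So $\max_{u\in\U}\dot h\ge-\gamma h$ on $\Omega$, with $\gamma$ independent of $\kappa$. Since $r\beta'(r)\le3\beta(r)$ for $r\ge0$, (ii) holds with $\alpha(r)=3\gamma r$.

\emph{(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).} The first implication is immediate. For the second we use Artstein's argument~\cite{artstein}. Let $B$ be the CBF, with $\alpha(r)=\gamma r$. Each point of $\Omega$ has a neighborhood on which one constant input gives $\dot B>-(\gamma+1)B$. Since $\U$ is convex and $\dot B$ is affine in $u$, a partition of unity yields a smooth controller $\Omega\to\U$ with the same property. Along its solutions, $B(x(t))\ge B(x(0)){\rm e}^{-(\gamma+1)t}$. By compactness of $\Cc$, they stay in $\Omega$ for all $t\ge0$.

\emph{The converse.} Assume (iv), and suppose that~\eqref{eq:boundary} is unsolvable at $x_0$. We show that $\Sigma=\Sigma(x_0)$ is contractible. Write $E=E(x_0)$. By the minimax theorem, there is a probability vector $\nu$ on $E$ such that $V=\sum_{i\in E}\nu_ih_i$ has $\max_{u\in\U}\dot V(x_0,u)<0$. As $\U$ is compact, we may perturb $\nu$ to make all its entries positive. We then choose a chart $\N$ and $c>0$ with $\dot V\le-c$ on $\N\times\U$.

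For small $\rho>0$, set $\varepsilon=\rho\min_i\nu_i/4$ and $T=4\varepsilon/c$. For $w\in\Sigma$ and $s\in[0,1]$, let $\xi(w,s)$ be the point with coordinates:
\begin{equation*}
h_i=2\varepsilon-s\rho w_i,\quad i\in E,
\end{equation*}
and all other coordinates zero. Let $\xi_0$ be the point given by this formula with $s=0$. By~\eqref{eq:local}, all these points have $\hc\ge2\varepsilon$. They also have $V\le2\varepsilon$, and $V(\xi(w,1))\le-2\varepsilon$.

Let $\varphi_t$ be the flow that (iv) provides for this $\varepsilon$. Speeds in $\N$ are bounded independently of the controller. For small $\rho$, the solutions from the above points therefore remain in $\N$ on $[0,T]$. Consequently, the set:
\begin{equation*}
Y=\{x\in\N:\ \hc(x)\ge-\varepsilon,\ V(x)\le-2\varepsilon\}
\end{equation*}
contains $\varphi_T(\xi_0)$, every $\varphi_T(\xi(w,s))$, and every $\varphi_t(\xi(w,1))$ with $t\in[0,T]$.

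For $x\in Y$, the set $\{i\in E:h_i(x)<-\varepsilon\}$ is nonempty because $V(x)<-\varepsilon$. It is tolerated by~\eqref{eq:local}. Normalizing the vector $(\max\{0,-\varepsilon-h_i(x)\})_{i\in E}$ thus defines a continuous map $\pi:Y\to\Sigma$. In particular, $\Sigma$ is nonempty.

The support of $\pi(\xi(w,1))$ lies in that of $w$, so the segment between these two vectors lies in $\Sigma$. Move $w$ along this segment. Then follow $\pi(\varphi_t(\xi(w,1)))$ as $t$ goes from $0$ to $T$. Finally, follow $\pi(\varphi_T(\xi(w,s)))$ as $s$ goes from $1$ to $0$. This homotopy contracts $\Sigma$ to the point $\pi(\varphi_T(\xi_0))$.

\emph{The cases of equivalence.} A contractible complex on at most three vertices is a point, an edge, a path of two edges, or a filled triangle. Each has a vertex that can be added to every face, and such an index is not essential. So $\Sigma(x)$ is not contractible if $|E(x)|\le3$.

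For a read-once specification, fix the truth values outside $Z(x)$ and delete the gates that become constant, along with their inputs. What remains is a read-once network of nonconstant gates on a set $E'\subseteq Z(x)$. By inclusion--exclusion, a gate requiring $r$ of its $d$ inputs has top coefficient $(-1)^{d-r}\binom{d-1}{r-1}\ne0$. The coefficient of $\prod_{i\in E'}p_i$ in the reliability polynomial is the product of these numbers. It is nonzero, so $E'=E(x)$. The same polynomial equals:
\begin{equation*}
\sum_{S\subseteq E(x)\text{ tolerated}}\ \prod_{i\in S}(1-p_i)\prod_{i\in E(x)\setminus S}p_i,
\end{equation*}
so that coefficient is $\sum_S(-1)^{|S|}=1-\chi(\Sigma(x))$. The Euler characteristic $\chi$ differs from $1$, and $\Sigma(x)$ is not contractible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
All constants below are independent of $\delta$. At each $x_0\in\partial\Cc$, choose an input that satisfies~\eqref{eq:boundary} strictly, and a chart on which it keeps a positive margin. Take a finite subcover, with union $\N_*$. By~\eqref{eq:grad} and by~\eqref{eq:support} with $y=x_0$, there is $c_0>0$ such that, on each chart, its input gives $\dot h\ge3c_0$ wherever $\hc\ne0$. The gradient of $h-h_\delta$ is $O(\mu)$. Fix $\mu\le\frac14$ so small that this term changes $\dot h$ by at most $c_0$ for those inputs.

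\emph{Volume.} A point of $\Cc\setminus\C_\delta$ has $0\le h<N^2\delta$ and two constraint values in $[-2\delta,2\delta]$. For small $\delta$ it lies in one of the charts, and both constraints are coordinates there. Such points have total volume $O(\delta^2)$.

\emph{Regularity.} For $x\in\C_\delta$, consider the cube $Q=\{z':\|z'-z(x)\|_\infty\le\mu\delta/4\}$. If $\hc(x)\ge\mu\delta/2$, then $P\ge\mu\delta/4$ on $Q$, so $\nabla\Phi$ is $O(1/\delta)$-Lipschitz there. Otherwise $h(x)<\mu\delta$. Since $h_\delta(x)\ge0$, exactly one constraint value $h_i(x)$ then lies in $[-\delta,\delta]$. On $Q$ we have $|P|\le3\delta/16$ and $|z'_l|\ge15\delta/16$ for $l\ne i$. The last part of Theorem~\ref{theo:exact} gives $\Phi(z')=z'_i$ on $Q$.

Hence there is $c_1>0$ such that, on every ball of radius $c_1\delta$ centered in $\C_\delta$, the gradient $\nabla h_\delta$ exists, is $O(1)$, and is $O(1/\delta)$-Lipschitz. Let $\mathcal O$ be the union of these open balls. For small $\delta$, $\mathcal O\subseteq\Cc\cup\N_*$.

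\emph{The filter.} On $\Cc\setminus\N_*$, $h_\delta$ is bounded away from zero for small $\delta$. We can thus fix $\gamma$ so that $u=0$ satisfies:
\begin{equation}
\dot h_\delta(x,u)+\gamma h_\delta(x)\ge c_0
\label{eq:margin}
\end{equation}
there. On $\mathcal O\cap\N_*$, the chart inputs give $\dot h_\delta\ge2c_0$, which extends to points with $\hc=0$ by continuity. Since $h_\delta\ge-O(\delta)$ on $\mathcal O$, \eqref{eq:margin} holds there as well for small $\delta$.

Thus every $x\in\mathcal O$ has an input from a fixed finite set with $L_gh_\delta\,(u-\kd)\ge c_0+\eta$. Consequently, $\eta\ge0$ implies $\|L_gh_\delta\|\ge c_2$ for a constant $c_2>0$. On $\mathcal O$, the filter is:
\begin{equation*}
k=\kd+\max\{0,\eta\}\,\frac{L_gh_\delta^\top}{\max\{\|L_gh_\delta\|,c_2\}^2}.
\end{equation*}
It is bounded, and it is $O(1/\delta)$-Lipschitz on each ball. Boundedness gives the same estimate for points of $\C_\delta$ at distance at least $c_1\delta$. Finally, $\dot h_\delta\ge-\gamma h_\delta$ holds in closed loop on $\mathcal O$, so the compact set $\C_\delta$ is invariant.
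\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Let $\Pi(v)$ be the orthogonal projection of $\kd$ onto $v^\perp$, and put $n_i=\nabla h_i(x_0)$. The vector $\kd-\Pi(n_i)$ is a nonzero multiple of $n_i$, so $\Pi(n_1)\ne\Pi(n_2)$. Choose $\epsilon,c_0>0$ such that $\|v_i-n_i\|\le2\epsilon$ for $i=1,2$ implies:
\begin{equation*}
v_i\kd<0,\qquad\|\Pi(v_1)-\Pi(v_2)\|\ge c_0.
\end{equation*}
Let $\N$ be a closed ball of radius $2r$ about $x_0$ on which $\Cc=\{h_1\ge0,h_2\ge0\}$ and $\|\nabla h_i-n_i\|\le\epsilon$. Let $G$ bound these two gradients on $\N$. Fix $\nu\in(0,1]$ with $2\nu\sqrt{G+1}\le\epsilon$, and put $K=\sqrt{G+1}/\nu$.

Take $y$ with $h_1(y)=h_2(y)=0$ and $\|y-x_0\|\le r$. Suppose $\operatorname{dist}(y,\C)\le\delta$, where $0<\delta<r/K$. For $i=1,2$, let $y_i$ minimize:
\begin{equation*}
J_i(x)=h_i(x)+\nu^2\|x-y\|^2/\delta
\end{equation*}
over $\C\cap\N$. The minimum is at most $(G+1)\delta$, and $h_i\ge0$ on this set. Hence $\|y_i-y\|\le K\delta$. So $y_i$ is interior to $\N$, and $v_i=\nabla J_i(y_i)$ satisfies $\|v_i-n_i\|\le2\epsilon$.

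Since $v_i\ne0$, we have $B(y_i)=0$. Invariance and minimality give $v_ik(y_i)\ge0$, so $k(y_i)\ne\kd$. By~\eqref{eq:filter}, $\nabla B(y_i)\ne0$ and $k(y_i)=\Pi(\nabla B(y_i))$. The Lagrange condition makes $\nabla B(y_i)$ parallel to $v_i$, so $k(y_i)=\Pi(v_i)$. It follows that:
\begin{equation*}
c_0\le\|k(y_1)-k(y_2)\|\le2KL\delta.
\end{equation*}
This fails for $\delta=\min\{r,c_0\}/(3KL)$. Every such $y$, including $x_0$, is therefore farther than this $\delta$ from $\C$. In local coordinates beginning with $h_1$ and $h_2$, the set $\Cc\setminus\C$ contains the product of a square whose side is proportional to $\delta$ and a fixed $(n-2)$-dimensional cube. Its volume is at least a constant times $L^{-2}$.
\end{proof}

\end{document}
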